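\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\kdtree}{$k$d-tree}
\newcommand{\kdtrees}{$k$d-trees}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{Cyclic Weight-Balanced $k$d-trees\\Cannot Be Rebalanced Locally}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary search trees are kept balanced by rotations, while dynamic \kdtrees{} are kept balanced by rebuilding. In this paper, we prove that large rebuilds are unavoidable for a single weight-balanced \kdtree{} that cycles through the dimensions. For every fixed dimension $d\ge2$ and every constant balance parameter, there is a sequence of $n$ insertions on which some insertion must change $n^{\Omega(1)}$ subtrees, even if the sequence is known in advance. This also holds if the splitting dimensions are chosen freely, provided that every dimension is used within a constant number of levels.

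For cyclic trees whose splits are within a fraction $\eps$ of the median, we give a nearly tight tradeoff. If no batch of insertions changes more than $s$ subtrees, then $n$ insertions can force $n^{2-O(\eps)}/s$ changes in total. Consequently, a batch of $B$ updates must change $\sqrt{nB}\cdot n^{-O(\eps)}$ subtrees in the worst case, and polylogarithmic worst-case update time in a pointer-based tree requires $n^{1-O(\eps)}$ spare nodes. We match the first bound, up to the factor $n^{O(\eps)}$, with a deterministic parallel algorithm that processes every batch in $\Ot(\sqrt{nB}/\eps)$ work and polylogarithmic depth.
\end{abstract}

\section{Introduction}

The \kdtree{} of Bentley~\cite{bentley} is a standard index for range and nearest neighbor queries. It is a binary search tree whose levels compare different coordinates. In one dimension, a weight-balanced search tree is repaired after every update by $O(\log n)$ rotations~\cite{nr,bm}. No comparable repair is known in two or more dimensions. A rotation moves nodes to levels that compare a different coordinate, and so implementations rebuild subtrees instead~\cite{pkd,brown}.

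Yesantharao et al.~\cite{bdl} start from the resulting dilemma: existing methods for updating one \kdtree{} in parallel either let it lose its balance or rebuild it. Their BDL-tree avoids the choice by keeping $O(\log n)$ static trees, all of which a query has to search. The later Pkd-tree~\cite{pkd} returns to one weight-balanced tree and rebuilds subtrees lazily. Both structures have polylogarithmic amortized cost per update, and in both a single update may rebuild everything. The failure of rotations does not show that this is necessary, because it excludes only one repair operation. A different operation might reattach a few subtrees, or move the splitting planes a little after each update.

We show that no such operation exists for weight-balanced trees that alternate among the dimensions. We measure an update by its \emph{recourse}, the number of subtrees, viewed as point sets, that it creates or destroys. Moving a subtree elsewhere is free in this measure, and a rotation costs $O(1)$. For every fixed dimension $d\ge2$, we prove the following.

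\begin{itemize}
\item For every constant balance parameter $\alpha>0$, some insertion must have recourse $n^{\Omega(1)}$ (Theorem~\ref{thm:general}). The algorithm may choose the splitting dimensions, as long as each is used in every $r$ consecutive levels for a constant $r$. In one dimension, $O(\log n)$ suffices for $\alpha=1/4$.
\item For cyclic trees with $\alpha=1/2-\eps$, limiting the recourse of each batch to $s$ forces total recourse $n^{2-O(\eps)}/s$ (Theorem~\ref{thm:tight}). Thus polylogarithmic amortized recourse is possible only if some update replaces $n^{1-O(\eps)}$ subtrees.
\item For the same trees, a pointer-based implementation that writes at most $\tau$ nodes per batch of $B$ insertions, and keeps at most $S$ spare nodes, has $\tau(S+\tau)\ge Bn^{1-O(\eps)}$ (Corollary~\ref{cor:space}).
\item For every $s$, such a tree can be maintained with $\Ot(s+Bn/(\eps s))$ worst-case work and recourse per batch, and polylogarithmic depth (Theorem~\ref{thm:upper}).
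\end{itemize}

For $\eps=1/\log n$, the setting that gives height $\log_2n+O(1)$~\cite{pkd}, these results determine the worst-case recourse of a batch to be $\sqrt{nB}\cdot n^{\pm o(1)}$. The lower bounds use only insertions. They hold for every sequence of trees, so they allow randomization, unlimited computation, and knowledge of the future.

Our hard input consists mostly of points on the diagonal $x=y$. On those points a \kdtree{} is an ordinary search tree, and is easy to rebalance. We add a sparse set of other points, which we call dust. The dust is too light to affect the balance of large nodes. However, a dust point follows one place on the diagonal at $x$-cuts and another at $y$-cuts, so its position in the tree records which kind of cut separates the two places. We show that with small recourse, large cuts can therefore neither appear, disappear, nor change type. They can only slide along the diagonal. Inserting the points in increasing order makes many cuts slide a long way, and each must pay for the dust that it crosses.

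The hypotheses matter. Our bounds do not cover trees that are balanced only by height, or rules that may split one dimension many times in a row, such as the widest-dimension rule of~\cite{fbf,pkd}.

\section{Related Work}

There are two classical ways to make a \kdtree{} dynamic. The first keeps a forest of static trees~\cite{willard,bs}, and underlies the Bkd-tree~\cite{bkd} and the BDL-tree~\cite{bdl}. The second, due to Overmars and van Leeuwen~\cite{ovl82}, keeps one weight-balanced tree and rebuilds subtrees in $O(\log^2n)$ amortized time per update. Men et al.~\cite{pkd} made this method parallel and cache-efficient, and Brown~\cite{brown,brown2} studied variants with height-based criteria. Faster static construction~\cite{presort} reduces the time of a rebuild but not its size.

Long pauses can be hidden by building a replacement in the background. This gives worst-case bounds for forests~\cite{ovl81}, and the ikd-Tree~\cite{ikd} uses it in practice for a single tree. Corollary~\ref{cor:space} shows that, for cyclic trees with near-median splits, the background copy has to be almost as large as the tree.

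Other structures obtain fast updates by giving up one of our hypotheses. Divided \kdtrees{}~\cite{divided} and O-trees~\cite{otree} make many consecutive cuts in the same dimension. Priority search trees~\cite{pst} support rotations, but use the second coordinate only to remove one point per node.

We know of no earlier polynomial lower bound for rebalancing a \kdtree{}. The closest lower bounds concern list labeling~\cite{bks} and merge schedules for the logarithmic method~\cite{price}, and do not apply to a tree whose subtrees can be relinked. We borrow two ideas. The intuition for our input is that an alternating tree is determined by the types of its lowest common ancestors, as in the uniqueness of cotrees~\cite{cographs}. Our algorithm schedules rebuilds by always serving the most loaded nodes, a strategy from~\cite{lo,ds}.

\section{Preliminaries}

\subsection{\kdtree{}}
Points lie in $\mathbb{R}^d$ for a fixed $d\ge2$, and have distinct coordinates in each dimension. Each leaf stores between $1$ and $b$ points, for a constant $b$. Each internal node has a \emph{cut}, given by a dimension and a value. Points with a smaller coordinate go to the left child, and the others go to the right child. We may assume that no point lies on a cut. We write $P_v$ for the set of points below node $v$.

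A tree is \emph{$\alpha$-balanced} if each child of every internal node $v$ has at least $\max(1,\lfloor\alpha|P_v|\rfloor)$ points. It is \emph{$r$-fair} if any $r$ consecutive internal nodes on a root-to-leaf path use all $d$ dimensions. It is \emph{cyclic} if the nodes at depth $j$ cut dimension $(j\bmod d)+1$. A cyclic tree is $d$-fair.

\subsection{Batch Updates and Recourse}
The tree starts empty and receives batches of updates. It has to be balanced after each batch. The \emph{sets of a tree} are the sets $P_v$ of its nodes. The \emph{recourse} of a batch is the number of sets that belong to exactly one of the trees before and after it. Every inserted point lies in a new leaf set, so inserting $B$ points has recourse at least $B/b$.

\subsection{Computational Model}
Our algorithm is analyzed in the work-depth model, and $\Ot$ hides factors polylogarithmic in $n$. In the lower bounds, $d$, $b$, $r$, $\alpha$, and $\eps$ are constants, $n$ is sufficiently large in terms of them, and $\lambda=\log_2n$. The constant in an exponent $O(\eps)$ depends only on $d$.

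\section{Lower Bounds}

We first describe the input and a charging argument (Section~\ref{sec:input}). We then apply them to arbitrary balance (Section~\ref{sec:general}) and to near-median splits (Section~\ref{sec:tight}).

\subsection{The Insertion Sequence}\label{sec:input}

We work in the plane, and map $(x,y)$ to $(x,y,\dots,y)\in\mathbb{R}^d$. A node that cuts dimension $1$ is an \emph{$x$-node}, and any other internal node is a \emph{$y$-node}. In an $r$-fair tree, any $r$ consecutive internal nodes include both types.

Fix an integer $s\ge1$, and suppose that every batch has recourse at most $s$. We use parameters $D$, $g$, and $m$, chosen later, that satisfy
\begin{equation}\label{eq:params}
D\ge s\lambda^2,\qquad g\ge\ell_0:=D\lambda^2,\qquad \lambda g\le m\le n/\lambda .
\end{equation}
Here $g$ will bound the distance that a cut can move in one batch, and $m$ will be the distance between the cuts that we follow.

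\subsubsection{The Points}
The \emph{diagonal points} are $(j,j)$ for $j=1,\dots,n$. The \emph{dust} is a set $Q$ that approximates the measure $\mu$ on $[0,n]^2$ with density
\[
\frac{D}{(D\lambda+|x-y|)^2}.
\]
All rectangles below are axis-parallel.

\begin{lemma}\label{lem:sample}
There is a finite set $Q\subset[0,n]^2$, with distinct non-integer coordinates, such that every rectangle $R\subseteq[0,n]^2$ satisfies
\[
\bigl||Q\cap R|-\mu(R)\bigr|\le\mu(R)/\lambda+\lambda^3 .
\]
\end{lemma}
\begin{proof}
Take a Poisson process with intensity $\mu$. There are $O(n^8)$ rectangles whose corner coordinates are multiples of $1/n$. By Chernoff and union bounds, with positive probability each has deviation $O(\sqrt{\mu(R)\lambda}+\lambda)$, which is at most $\mu(R)/\lambda+O(\lambda^2)$. The density is at most $1$, so any rectangle lies between two such rectangles (the inner one possibly empty) whose measures differ by $O(1)$.
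\end{proof}

We sort the diagonal points and the dust by $\max(x,y)$ and insert the first $n$ of them in this order. At any time, the tree holds exactly the points in a square $[0,F]^2$, and we call $F$ the \emph{frontier}. The \emph{cell} of a node is the rectangle that its ancestors cut out of this square. The \emph{span} of $v$ is the interval $I_v$ of all $t$ for which $(t,t)$ is in its cell. The \emph{length} $\ell(v)$ of $v$ is the length of its span.

\subsubsection{Spans Are Balanced}
Fix a constant $\beta$ with $0<\beta<\alpha$ and $\beta\le1/3$, and let $\Gamma=\beta^{-r}$. Since $r\ge2$, we have $\beta\Gamma\ge3$.

\begin{lemma}\label{lem:span}
The following hold in every $\alpha$-balanced $r$-fair tree on a prefix of the sequence.
\begin{enumerate}
\item[(a)] If $\ell(v)\ge\ell_0$, then $v$ is internal, and its cut divides $I_v$ into the spans of its children. Each child has length at least $(\alpha-O(1/\lambda))\ell(v)\ge\beta\ell(v)$.
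\item[(b)] If $\ell(v)\ge L\ge\Gamma\ell_0$, then the leftmost path from $v$ contains an $x$-node and a $y$-node with lengths in $[L/\Gamma,L]$. The same holds for the rightmost path.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider a rectangle $R$ whose span has length $\ell$. For every $(x,y)\in R$, the interval between $x$ and $y$ meets the span. If $R$ misses the diagonal, these intervals instead have a common point, and we take $\ell=0$. Integrating over $u=|x-y|$ gives
\[
\mu(R)\le\int_0^n\frac{2(\ell+u)D}{(D\lambda+u)^2}\,du\le\frac{2\ell}{\lambda}+2D\lambda .
\]
By Lemma~\ref{lem:sample}, every node $v$ therefore satisfies
\begin{equation}\label{eq:count}
\ell(v)-1\le|P_v|\le(1+3/\lambda)\ell(v)+O(D\lambda).
\end{equation}
Applying this to $v$ and to its children proves (a), since $D\lambda=\ell_0/\lambda$.

For (b), the first node on the path with length at most $L$ has length at least $\beta L$. This node and the next $r-1$ nodes have lengths at least $\beta^rL\ge\ell_0$, and they include both types.
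\end{proof}

The \emph{position} of a cut is its value. The \emph{anchor} of a point set is the $x$-coordinate of its point with the smallest $|x-y|$, taking the leftmost in case of a tie.

\subsubsection{Charging Sliding Cuts}
A batch contains at most $bs$ points, so it advances the frontier by at most $bs+1<g$. By~\eqref{eq:count}, the final frontier is at least $n/2$. Let $F_0=n/(8\Gamma)$, and let $T_0,\dots,T_f$ be the successive trees whose frontier is at least $F_0$. The frontier of $T_0$ is at most $n/(4\Gamma)$.

\begin{lemma}\label{lem:travel}
Suppose that we can follow $N$ cuts through $T_0,\dots,T_f$ so that:
\begin{enumerate}
\item[(i)] in each tree their positions are at least $m$ apart, and in $T_f$ all are at least $n/(2\Gamma)$;
\item[(ii)] each cut moves by less than $g$ in each batch; and
\item[(iii)] if a cut has position $t$ in $T_i$ and $t'$ in $T_j$, with $g\le|t-t'|<2g$, then more than $s$ sets anchored within $m/4$ of $t$ belong to exactly one of $T_i$ and $T_j$.
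\end{enumerate}
Then the total recourse is $\Omega(Nns/g)$.
\end{lemma}
\begin{proof}
For each cut, divide time into phases. A phase ends as soon as the cut is at distance at least $g$ from its position $t$ at the start of the phase. By (ii), this distance is less than $2g$. The cut moves a net distance of at least $n/(4\Gamma)$, so it completes $\Omega(n/g)$ phases.

Each set that (iii) gives for a phase is created or destroyed by some batch of that phase. Charge the pair consisting of this batch and this set. Just before the batch, the cut is within $g$ of $t$, and so within $m/4+g<m/2$ of the anchor of the set. By (i), the pair determines the cut, and hence the phase. No pair is charged twice.
\end{proof}

\subsection{Arbitrary Balance}\label{sec:general}

In this subsection we take $\beta=\alpha/2$, $k=\lceil\log_2(s+1)\rceil$, and
\[
\Lambda=\Gamma^k,\qquad D=\Lambda\lambda^4,\qquad g=\Lambda\ell_0,\qquad m=\lambda g .
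\]

\subsubsection{Detecting a Missing Cut}
The next lemma says that if one tree has an $x$-cut where the other has a $y$-node, then the dust exposes the difference in many subtrees.

\begin{lemma}\label{lem:detect}
Let $T$ and $T'$ be $\alpha$-balanced $r$-fair trees on prefixes of the sequence. Let $u,\dots,u'$ be a downward path of $x$-nodes in $T$, possibly a single node, where $\ell(u')\ge m$ and $u'$ cuts at $t$. Let $w$ be a $y$-node of $T'$ such that $\ell(w)\ge\Gamma^2g$ and every point of $I_w$ is within $g$ of $I_u$. Suppose that $t\in I_w$ is at distance $\Delta\ge g$ from the nearer endpoint of $I_w$.

Then more than $s$ sets of $T'$, anchored within $\Gamma^3\Delta$ of $t$, are not sets of $T$. The same holds with $x$ and $y$ exchanged.
\end{lemma}
\begin{proof}
If $\ell(w)>\Gamma^3\Delta$, apply Lemma~\ref{lem:span}(b) toward the nearer endpoint, and replace $w$ by a $y$-node with length in $[\Gamma^2\Delta,\Gamma^3\Delta]$. In either case we now have
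\[
[t-\Delta,t+\Delta]\subseteq I_w,\qquad\Gamma^2g\le\ell(w)\le\Gamma^3\Delta .
\]
One child $w'$ of $w$ has its span on one side of $t$. Assume that it is on the left, as the other case is symmetric.

Descend $kr$ levels from $w'$, taking both children at $y$-nodes and only the right child at $x$-nodes. Every path contains at least $k$ $y$-nodes, so we reach at least $2^k>s$ nodes. All nodes on the way have length at least $\beta\ell(w)/\Lambda\ge\ell_0$. Let $z$ be one of the nodes reached. We show that $P_z$ is not a set of $T$.

First, $P_z$ has points on both sides of the line $x=t$. Its diagonal points lie to the left. Every $x$-cut on the way from $w'$ to $z$ is at most $t$, and we took its right side, so the cell of $z$ contains $[t,t+\Delta]\times I_z$. This rectangle has area $\Omega(\Delta^2/\Lambda)$, and the density on it is $\Omega(D/\Delta^2)$. Its measure is $\Omega(\lambda^4)$, so by Lemma~\ref{lem:sample} it contains dust with $x>t$.

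Second, $I_z\subseteq I_u$. One of the first $r$ nodes of the descent is an $x$-node, and there we skipped a left child of length at least $\beta^{r+1}\ell(w)\ge g$. Thus $I_z$ starts at least $g$ after the left endpoint of $I_w$, and it ends no later than $t$.

Suppose that $P_z=P_e$ for a node $e$ of $T$. Since $P_z$ has diagonal points in the cell of $u$, the node $e$ is an ancestor or a descendant of $u$. It is not $u'$ or an ancestor of $u'$, because those nodes have diagonal points to the right of $t$. So $e$ lies strictly below $u'$ or branches off the path from $u$ to $u'$. All nodes of that path are $x$-nodes, so the cell of $e$ lies on one side of $x=t$. This is a contradiction.

Finally, the anchor of $P_z$ lies in $I_z\subseteq I_w$.
\end{proof}

\subsubsection{Following the Cuts}
Consecutive cuts of the same type can be reordered at almost no cost, so we group them. A \emph{block} is a maximal connected set of internal nodes of one type. The blocks form a tree in which the types alternate. The \emph{level} of a block is its depth in this tree.

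\begin{theorem}\label{thm:general}
Fix $r\ge d\ge2$ and $0<\alpha\le1/2$. There are constants $\kappa,C>0$ such that, for all large $n$ and all $s\ge1$, some sequence of $n$ insertions has the following property. For any division into batches and any choice of $\alpha$-balanced $r$-fair trees, if every batch has recourse at most $s$, then the total recourse is at least
\[
n^{1+\kappa}/(s\log n)^C .
\]
In particular, there is a sequence of $n$ single insertions on which some insertion must have recourse $n^{\Omega(1)}$.
\end{theorem}
\begin{proof}
Let $\kappa=1/\log_2\Gamma$. We have $m\le(s\lambda)^{O(1)}$. If $m>n/\lambda$, the claimed bound is at most $1$ for a suitable $C$. We may therefore assume~\eqref{eq:params}.

Let $h$ be the largest integer with $F_0\Gamma^{-(h+1)}\ge m$. Then $2^h=\Omega((n/m)^\kappa)$. In each of $T_0,\dots,T_f$, the nodes in blocks of level at most $h$, and their children, have length at least $m$. Hence the cuts in these blocks are at least $m$ apart.

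Let $T$ and $T'$ be consecutive trees. We claim that their blocks of level at most $h$ correspond in order, that corresponding blocks have the same type and number of cuts, and that corresponding cuts differ by less than $g$.

We use induction on the level. Let $u\in T$ and $v\in T'$ be the top nodes of two blocks whose spans have endpoints differing by less than $g$. This holds for the roots. Assume without loss of generality that $u$ is an $x$-node, and let $t$ be a cut in its block. Then $t$ lies in $I_v$ at distance at least $m-g$ from both endpoints.

If $v$ is a $y$-node, Lemma~\ref{lem:detect} with $w=v$ gives recourse greater than $s$. So $v$ is an $x$-node. Suppose that its block has no cut at distance less than $g$ from $t$. The cuts of this block divide $I_v$ into the spans of $y$-nodes, and $t$ lies in the span of one such node $w$, at distance at least $g$ from both endpoints. Lemma~\ref{lem:detect} again gives recourse greater than $s$.

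Thus every cut of the block of $u$ has a partner in the block of $v$ at distance less than $g$, and by symmetry the converse holds. Since $m>2g$, the partners form an order-preserving bijection. The spans of the child blocks therefore also match, which proves the claim.

We follow the $x$-cuts of level at most $h$ in or below the last child of the root block. There are at least $2^{h-2}$ of them. The claim gives condition (ii) of Lemma~\ref{lem:travel}. In $T_f$ they all lie to the right of the first child of the root block, whose span has length at least $n/(2\Gamma)$. This gives (i).

For (iii), let $u=u'$ be the node of $T_i$ with the cut at $t$. In $T_j$, take the node with the cut at $t'$, and its child on the side of $t$. Lemma~\ref{lem:span}(b), applied toward $t'$, gives a $y$-node $w$ with length in $[m/\Gamma,m]$ whose span has $t'$ as an endpoint. Then $t\in I_w\subseteq I_u$, and Lemma~\ref{lem:detect} applies with $\Delta=|t-t'|$. The anchors are within $2\Gamma^3g\le m/4$ of $t$.

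By Lemma~\ref{lem:travel}, the total recourse is $\Omega((n/m)^\kappa ns/g)$, which proves the bound. The total is also at most $ns$, and the two bounds are inconsistent when $s$ is a sufficiently small power of $n$.
\end{proof}

\subsection{Near-Median Splits}\label{sec:tight}

Lemma~\ref{lem:detect} counts only subtrees that straddle a line. To get a tight bound, we show that moving a cut destroys all of the small subtrees in a region of dust, because their cells must be wide on one side of the cut and tall on the other.

In this subsection the trees are cyclic and $(1/2-\eps)$-balanced. We take $r=d$, $\beta=1/3$, and $\sigma=\lambda^4$, and assume that $\eps$ is sufficiently small in terms of $d$. The fraction of the levels that cut $x$ is $\theta_x=1/d$, and the fraction that cut $y$ is $\theta_y=1-1/d$.

\subsubsection{Shapes of Cells}
\begin{lemma}\label{lem:width}
There is a constant $C_0\ge1$, depending only on $d$, for which the following holds. Let $z$ be a node with cell $X\times Y$, let $q=(x_q,y_q)\in P_z$, and let $G>0$. Suppose that $|X|>\eps G$, that $|x_q-y|\ge G$ for all $y\in Y$, and that the strip
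\[
Z=[x_q-\eps G,x_q+\eps G]\times Y
\]
has measure at most $M$, where $\sigma\le M\le n$. Then every descendant $e$ of $z$ with $q\in P_e$ and $|P_e|\ge\sigma$ has a cell of width at least
\[
G(\sigma/M)^{\theta_x}n^{-C_0\eps}.
\]
The same holds with $x$ and $y$ exchanged.
\end{lemma}
\begin{proof}
We may assume that the cell of $e$ has width at most $\eps G$. Let $e_0$ be the first node on the path from $z$ to $e$ with this property. Its cell lies in $Z$.

The strip $Z$ has no diagonal points, and along each horizontal segment in $Z$ the density varies by a factor of $1+O(\eps)$. By Lemma~\ref{lem:sample}, for a rectangle in $Z$ with at least $\sigma$ points, the number of points is $1\pm O(1/\lambda)$ times the measure. So if two such rectangles have the same $y$-range, the ratio of their point counts is within a factor of $1+O(\eps)$ of the ratio of their widths.

The cell of the parent of $e_0$ contains a rectangle of width $\eps G$ that lies in $Z$, contains the cell of $e_0$, and has the same $y$-range. By balance, the cell of $e_0$ has width at least $\eps G/3$. For the same reason, each $x$-cut between $e_0$ and $e$ retains a fraction $1/2-O(\eps)$ of the width.

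We have $|P_{e_0}|\le2M$, and each step toward $e$ multiplies the number of points by at most $1/2+2\eps$. Hence there are $j\le(1+O(\eps))\log_2(2M/\sigma)$ steps, of which at most $\theta_xj+1$ are $x$-cuts. The width of the cell of $e$ is at least
\[
\tfrac13\eps G\cdot2^{-(1+O(\eps))(\theta_xj+1)}\ge G(\sigma/M)^{\theta_x}n^{-O(\eps)}.\qedhere
\]
\end{proof}

We now fix the parameters:
\[
K=n^{3dC_0\eps},\qquad D=K^2\sigma s,\qquad g=\ell_0,\qquad m=\lambda Kg .
\]

\begin{lemma}\label{lem:shape}
Let $T$ and $T'$ be trees on prefixes of the sequence. Let $u\in T$ and $v\in T'$ be nodes of the same type that cut at $t$ and $t'$. Let $\Delta=|t-t'|\ge g$ and $G=4\max(\Delta,Kg)$, and suppose that $\ell(u),\ell(v)\ge\Gamma^3G$.

Then more than $s$ sets belong to exactly one of $T$ and $T'$. If $u$ and $v$ are $x$-nodes, these sets can be taken with anchors within $\Gamma^2G$ of both $t$ and $t'$.
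\end{lemma}
\begin{proof}
We treat $x$-nodes, using only that $\theta_x+\theta_y=1$ and $\theta_x,\theta_y\ge1/d$. The proof for $y$-nodes follows by exchanging the coordinates. By exchanging the trees, assume that $t<t'$. Let $a=G/(4K)$, so that $g\le a\le\Delta$.

\emph{A wide cell in $T'$.} By Lemma~\ref{lem:span}(b), the rightmost path from the left child of $v$ contains a $y$-node with length in $[\Gamma G,\Gamma^2G]$. Its span ends at $t'$. Let $z'$ be its left child, and let $J=I_{z'}$. Then $|J|\ge G$ and $J\subseteq[t'-\Gamma^2G,t'-3G]$. The $x$-range of $z'$ contains $[t'-\Gamma G,t']$, and its $y$-range lies below $t'-3G$.

\emph{A tall cell in $T$.} The leftmost path from the right child of $u$ contains an $x$-node with length in $[\Gamma a,\Gamma^2a]$. Let $z$ be its left child. The $x$-range of $z$ is $[t,t+a']$ for some $a'\in[a,\Gamma^2a]$. Its $y$-range has the same lower end as that of $u$, and so contains $[t-\Gamma^2G,t]$.

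Both cells contain the rectangle $\rho=[t,t+a]\times J$. Every point of $\rho$ has $2G\le x-y\le\Gamma^2G$, and $D\lambda\le G$. Hence the density on $\rho$ is $\Theta(D/G^2)$, and $\rho$ contains $\Omega(D/K)=\Omega(K\sigma s)$ dust points.

Let $q$ be one of these points. Some node $e$ of $T$ has $q\in P_e$ and $\sigma\le|P_e|\le3\sigma$, since sizes in this range shrink by a factor of at most $3$ per level. We claim that $P_e$ is not a set of $T'$. Suppose that $P_e=P_{e'}$ for a node $e'$ of $T'$. Since $\rho$ has more than $3\sigma$ points, $e$ is below $z$ and $e'$ is below $z'$.

We apply Lemma~\ref{lem:width} in both trees. For $z'$, the vertical strip through $q$ has measure at most $2\eps G\int_G^\infty Du^{-2}du\le D$. For $z$, the horizontal strip through $q$ has measure at most $2\eps G\cdot\Gamma^2a\cdot D/G^2\le D/K$. Therefore the cell of $e'$ has width at least $W$, and the cell of $e$ has height at least $H$, where
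\[
W=G\Bigl(\frac{\sigma}{D}\Bigr)^{\theta_x}n^{-C_0\eps},\qquad
H=G\Bigl(\frac{\sigma K}{D}\Bigr)^{\theta_y}n^{-C_0\eps}.
\]
Both are at most $G/4$.

Let $U$ be the square of side $G/2$ centered at $q$, and let $V=\sigma G^2/D$. The density is $\Theta(D/G^2)$ on $U$, so the part of either cell that lies in $U$ has area $O(V)$. Both $V/W$ and $V/H$ are at most $GK^{-1/d}n^{C_0\eps}=o(G)$. Since both cells contain $q$, it follows that the cell of $e'$ has height $O(V/W)$ and the cell of $e$ has width $O(V/H)$.

The intersection of the two cells thus lies in $U$ and has area $O(V^2/(WH))$. Moreover,
\[
WH=VK^{\theta_y}n^{-2C_0\eps}\ge Vn^{C_0\eps}.
\]
The intersection therefore has measure $O(\sigma n^{-C_0\eps})=o(1)$. By Lemma~\ref{lem:sample} it has fewer than $\sigma$ points. But it contains $P_e$, and this contradiction proves the claim.

Each set $P_e$ accounts for at most $3\sigma$ choices of $q$, so we obtain $\Omega(Ks)>s$ distinct sets. Their anchors lie in the $x$-range of $z$.
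\end{proof}

\subsubsection{The Tradeoff}
\begin{theorem}\label{thm:tight}
For each $d\ge2$ there is a constant $C$ such that, for every fixed $\eps\in(0,1/2)$, all large $n$, and all $s\ge1$, some sequence of $n$ insertions has the following property. For any division into batches and any choice of cyclic $(1/2-\eps)$-balanced trees, if every batch has recourse at most $s$, then the total recourse is at least
\[
n^{2-C\eps}/s .
\]
\end{theorem}
\begin{proof}
By increasing $C$, we may assume that $\eps$ is sufficiently small. We have $g\le m\le sn^{O(\eps)}$. If $m>n/\lambda$, the bound follows from the trivial bound $n/b$. We may therefore assume~\eqref{eq:params}.

Let $h$ be the largest integer with $F_0(1/2-2\eps)^{h+1}\ge m$. Then $2^h\ge n^{1-O(\eps)}/m$. By Lemma~\ref{lem:span}(a), all nodes of depth at most $h+1$ in $T_0,\dots,T_f$ have length at least $m$. We identify the nodes of different trees that are reached by the same sequence of left and right steps. Such nodes have the same type.

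We claim that a cut of depth at most $h$ moves by less than $g$ in each batch. Let $u$ and $v$ be the corresponding nodes in consecutive trees, and let $\ell=\min(\ell(u),\ell(v))$. By induction on the depth, the endpoints of their spans differ by less than $g$. Each cut is within a fraction $2\eps$ of the middle of its span. So the distance between the cuts satisfies
\[
\Delta\le g+2\eps(\ell(u)+\ell(v))\le5\eps\ell .
\]
Hence $4\max(\Delta,Kg)\le\ell/\Gamma^3$. If $\Delta\ge g$, Lemma~\ref{lem:shape} gives recourse greater than $s$. This proves the claim.

We follow the $x$-cuts of depth at most $h$ in the right subtree of the root. There are at least $2^{h-d}$ of them. They are at least $m$ apart, and in $T_f$ their positions are at least $n/6$. This gives condition (i) of Lemma~\ref{lem:travel}, and the claim gives (ii). Lemma~\ref{lem:shape} with $G=4Kg=4m/\lambda$ gives (iii). The total recourse is therefore
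\[
\Omega(2^hns/g)\ge n^{2-O(\eps)}\frac{s}{mg}\ge n^{2-O(\eps)}/s .\qedhere
\]
\end{proof}

\subsection{Update Time and Spare Memory}

An algorithm can produce large recourse in little time by linking in nodes that it prepared earlier. We now account for this. In a \emph{pointer-based} implementation, the tree is stored as one record per node, holding either a cut and two child pointers, or the points of a leaf. A record is \emph{spare} if, between batches, it is allocated but is not part of the tree. We count only writes to records, and place no limit on other memory or computation.

\begin{corollary}\label{cor:space}
Suppose that a pointer-based implementation maintains a cyclic $(1/2-\eps)$-balanced tree under $n$ insertions in batches of size $B\le n$. If it writes at most $\tau$ records per batch and keeps at most $S$ spare records, then
\[
\tau(S+\tau)\ge Bn^{1-O(\eps)} .
\]
\end{corollary}
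\begin{proof}
Consider a run of batches during which $j$ records are written, and the trees at its two ends. Take a node of either tree whose subtree contains no written record and no record outside the other tree. This is also a node of the other tree, with the same set. Each record has $O(\log n)$ ancestors, so the two trees differ in $O((j+S)\log n)$ sets.

Merge consecutive batches into groups, closing a group as soon as it has written at least $S+\tau$ records. Viewed as one batch, each group has recourse at most $s=O((S+\tau)\log n)$. Use the sequence of Theorem~\ref{thm:tight} for this $s$, and let $E\ge n/b$ be the total number of records written. There are at most $1+E/(S+\tau)$ groups, so
\[
\bigl(1+E/(S+\tau)\bigr)\,s\ge n^{2-C\eps}/s .
\]
If $S+\tau\le E$, this gives $E(S+\tau)\ge n^{2-O(\eps)}$. Otherwise the same inequality follows from $E\ge n/b$. Finally, $E\le\tau\lceil n/B\rceil$.
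\end{proof}

In particular, polylogarithmic worst-case time per insertion requires $S\ge n^{1-O(\eps)}$. For arbitrary $\alpha$ and $r$, the first paragraph of the proof and Theorem~\ref{thm:general} give $S+\tau\ge n^{\Omega(1)}$.

\section{A Matching Parallel Algorithm}

In this section, we maintain a cyclic $(1/2-\eps)$-balanced tree with at most $n$ points and one point per leaf. Here $0<\eps\le1/4$ may depend on $n$, and a batch may contain both insertions and deletions. The algorithm takes a parameter $s$ with $1\le s\le n$. It slides the cuts of nodes with more than about $s$ points, and rebuilds smaller nodes before they become unbalanced.

\subsection{Tree Structure}
Let $h=\lceil\log_2(n/s)\rceil$. Nodes of depth less than $h$ are \emph{top nodes}. They always split at the exact median, with any extra point on the left. The remaining nodes are \emph{bottom nodes}, and have at most $s$ points each.

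A bottom node $v$ stores its size $w(v)$ at the time that it was built, and the number $c(v)$ of updates that have reached it since then. Its \emph{load} is $c(v)/w(v)$. Building a subtree uses exact medians and sets all of its counters to zero. Every node also stores its size, its bounding box, and the largest load in its subtree. Let $H=O(\log n)$ bound the number of nodes on a path in a $1/4$-balanced tree, and let
\[
L=\lceil\log_2(2n^2)\rceil+1,\qquad\eta=\frac{\eps}{2(L+1)} .
\]

\subsection{Parallel Batch Update}

\begin{algorithm}[t]
\caption{Parallel Batch Update}\label{alg:update}
\textbf{Input}: A batch of $B$ insertions and deletions
\begin{algorithmic}[1]
\State If the tree has fewer than $2^h$ points before or after the batch, rebuild it and return.
\State For each depth $0,\dots,h-1$, in parallel over its nodes, divide the pending updates between the two children. Restore the median by moving the points nearest the cut from the larger child to the smaller one.
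\State Apply the $U$ updates that reach depth $h$ to the leaves, incrementing $c(v)$ along each path.
\State Order the bottom nodes by decreasing load. Choose the shortest prefix with $\sum w(v)\ge UH/\eta$, or all bottom nodes if there is no such prefix.
\State In parallel, rebuild every chosen node that has no chosen proper ancestor, and update the stored values on all affected paths.
\end{algorithmic}
\end{algorithm}

The update procedure is shown in Algorithm~\ref{alg:update}. On line 2, moving a point adds a pending deletion to one child and a pending insertion to the other, and opposite updates of the same point cancel. After line 3, a leaf may temporarily hold any number of points. Lines 4 and 5 spend a fixed rebuilding budget on the most loaded nodes. The next lemma shows that this budget is enough.

\begin{lemma}\label{lem:load}
After every batch, all loads are less than $\eps/2$.
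\end{lemma}
\begin{proof}
For $0\le j\le L$, let
\[
\Phi_j=\sum_v\max\bigl(0,\,c(v)-j\eta w(v)\bigr),
\]
where the sum is over the bottom nodes. Newly built nodes contribute zero. We show that $\Phi_j\le2\eta n^2/2^j$ after every batch, by induction on the batches and then on $j$. Line 3 increases each $\Phi_j$ by at most $UH$.

Suppose that some node with load at least $(j+1)\eta$ is not chosen on line 4. Then every chosen node has at least this load, and their weights $w(v)$ sum to at least $UH/\eta$. Line 5 removes all of them, which decreases $\Phi_j$ by at least $UH$. So $\Phi_j$ is no larger than it was before the batch.

Otherwise, all remaining loads are less than $(j+1)\eta$. For $j=0$ this gives $\Phi_0\le\eta\sum_vw(v)\le2\eta n^2$. For $j\ge1$, each node contributes at most half as much to $\Phi_j$ as to $\Phi_{j-1}$, so $\Phi_j\le\Phi_{j-1}/2$.

Thus $\Phi_L<\eta$. Since $w(v)\ge1$, every load is less than $(L+1)\eta=\eps/2$.
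\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:update} deterministically maintains a cyclic $(1/2-\eps)$-balanced \kdtree{} on at most $n$ points, with $O(1)$ words per node and no spare nodes. Every batch of $B\ge1$ updates has $\Ot(s+Bn/(\eps s))$ work and recourse, and polylogarithmic depth.
\end{theorem}
\begin{proof}
We first check balance. Top nodes, and bottom nodes with $c(v)=0$, split at the exact median. Consider a remaining bottom node with $c=c(v)\ge1$ and $w=w(v)$. By Lemma~\ref{lem:load}, $2c<\eps w$. In particular the node is not a leaf, and each child has at least
\[
\lfloor w/2\rfloor-c\ge w/2-3c/2\ge(1/2-\eps)(w+c)
\]
points, while $v$ has at most $w+c$. This also shows that line 5 never has to rebuild an empty set.

Next we count updates. A top node with $\delta$ pending updates moves at most $(\delta+1)/2$ points, so its children receive at most $2\delta+1$ updates in total. By induction, depth $j$ receives at most $2^j(B+j/2)$ updates. Hence $U$, and the total over all top levels, are $O((n/s)(B+\log n))$.

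The chosen nodes have total weight at most $UH/\eta+s$, and their loads before the batch were less than $1$. So line 5 rebuilds $O(UH/\eta+s)$ points. Line 1 rebuilds $O(n/s+B)$ points. Only top nodes, nodes on update paths, and rebuilt nodes can change their sets. This proves the bound on recourse.

For work and depth, we use the following search for the $j$ most extreme points of a subtree in a given direction. Start with its root. Repeatedly replace each internal node in the current list by its children, and keep the $j$ nodes with the most extreme bounding boxes. A node holding one of the $j$ desired points is never discarded, since each better node holds a different, more extreme point. The search takes at most $H$ rounds of sorting, and so has $\Ot(j)$ work and polylogarithmic depth.

On line 2, a node with $\delta$ pending updates searches the child, which is not yet modified, for its $2\delta+2$ most extreme points. Combining these with the pending updates gives the points to move and the new cut. On line 4, the prefix has at most $\lceil UH/\eta\rceil$ nodes. We find them by the same search, using the stored maximum loads and treating the load of each node as one more leaf below it. Routing updates, finding the topmost chosen nodes, and rebuilding take $O(\log n)$ rounds of sorting and prefix sums on the items counted above.
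\end{proof}

\begin{corollary}
Fix $d\ge2$, and let $1\le B\le n$. The optimal worst-case recourse for maintaining a cyclic $(1/2-\eps)$-balanced \kdtree{} on at most $n$ points, under batches of $B$ updates, is
\[
\text{at least }\sqrt{nB}\cdot n^{-O(\eps)}\quad\text{and at most }\Ot(\sqrt{nB})
\]
for every fixed $\eps\in(0,1/4]$. For $\eps=1/\log n$, it is $\sqrt{nB}\cdot n^{\pm o(1)}$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with $s=\lceil\sqrt{nB}\rceil$. If every batch has recourse at most $s$, then Theorem~\ref{thm:tight} gives $s\lceil n/B\rceil\ge n^{2-C\eps}/s$, which is the lower bound. For $\eps=1/\log n$ and large $n$, the trees are also $(1/2-\eps')$-balanced for any fixed $\eps'>0$.
\end{proof}

\section{Conclusion}

We have shown that a weight-balanced \kdtree{} that regularly uses every dimension cannot be maintained by small changes alone. For cyclic trees with near-median splits, the largest update and the average update obey a tradeoff whose product is nearly linear in $n$, and a parallel algorithm nearly attains it. A fast implementation of such a tree must therefore accept occasional large rebuilds, or keep almost enough spare nodes for a second copy. The exact exponent for a fixed $\alpha$ far from $1/2$ remains open, as do the cases of height-balanced trees and the widest-dimension rule.

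\end{document}
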